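# The Price of Predicting Gradient Norms in Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated edge learning (FEEL), transmit energy is proportional to the squared gradient norm, which an energy-aware scheduler must forecast before the gradient is computed. We show that reliable forecasts force slow training. We consider identical local data, full-batch gradients, smooth sample losses and a strongly convex average loss, with condition number $\kappa$ and accuracy $e^{-\Lambda}$. A protocol may inspect $L_e$ pilot samples per round, and must forecast the squared norm within a factor $1+\delta\le 2$ in all but $m$ rounds. For large $\kappa$, $\Lambda$, dimension and dataset, and $m\le c\sqrt\kappa\Lambda$, every randomized protocol needs

$$\Omega\left(\sqrt\kappa\,\Lambda+\frac{\kappa\Lambda^2}{\delta\sqrt{1+L_e}\,(m+\Lambda)}\right)$$

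rounds in the worst case. Without pilots and for $m\ge1$, we attain this bound up to a constant over a noisy channel with a 10 dB threshold. With pilots, we attain it up to a factor $\ln^{3/2}(2\kappa/\delta)$, for noiseless aggregation and $m\ge72\Lambda$.

**Index Terms**—Federated edge learning, over-the-air computation, energy estimation, oracle complexity, acceleration.

## I. Introduction

Over-the-air FEEL lets devices send analog gradients simultaneously, so that the channel performs the aggregation [2], [3]. The energy of a round then depends on the gradient. Sun, Zhou, Niu and Gündüz [1] pointed out that this creates a causality problem: scheduling should precede local computation, but the energy is known only afterwards. They propose to estimate the gradient norm from a small pilot batch (EST-C) or from its last reported value (EST-P). Their Theorem 1 gives a contraction factor of $1-1/\kappa$ per round at best. Their Theorem 2 bounds the scheduling loss in terms of the largest energy estimation error $\delta_0$, which is left as a parameter. Recent schedulers also rely on causal estimates [4].

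It is natural to try to improve both theorems, using momentum for the first and a better estimator for the second. Existing lower bounds do not rule this out. The converse in [5] concerns channel noise. The oracle complexity $\Theta(\sqrt\kappa\ln(1/\epsilon))$ [6], [7], now known for randomized methods even on quadratics [8], [9], involves no forecasts. Kornowski and Shamir [10] show that long gradient steps can cause large overshoots, but only for step-size schedules. Moreover, an overshoot does not mislead a scheduler that foresees it.

In this work, we allow arbitrary update rules and estimators, impose no monotonicity, and determine how far the two guarantees can be improved together. We assume identical local data, full batches, smooth samples and a strongly convex loss. The contributions are as follows.

1) We prove the lower bound in the abstract (Theorem 1), in dimension polynomial in $\kappa$, $1/\delta$ and $\Lambda$. With constant tolerance, constant pilot size and $O(\Lambda)$ wrong forecasts, it raises the known $\Omega(\sqrt\kappa\Lambda)$ to $\Omega(\kappa\Lambda)$. In that regime, the dependence on $\kappa$ in [1] cannot be improved.

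2) We show that EST-P with occasional extrapolation is order-optimal among protocols without pilots, for $1\le m\le c\sqrt\kappa\Lambda$ and an SNR threshold of at least 10 dB (Theorem 2).

3) We show that a differenced form of EST-C is optimal up to logarithms, for noiseless aggregation and $72\Lambda\le m\le c\sqrt\kappa\Lambda$ (Theorem 3). In particular, the accelerated rate with $\Theta(\Lambda)$ wrong forecasts takes $\tilde\Theta(\kappa/\delta^2)$ pilot samples.

Our hard instance starts from the max-of-linear functions of [6], [12] and the random directions of [13]. The new ingredient is a hidden bit in each linear piece, which changes the gradient norm to first order and which a pilot cannot read reliably. The algorithms use known components. Nesterov extrapolation around blocks of gradient steps is analyzed in [11]. Gradient differencing is from [14], ball oracles and their damping are from [15], [16], and accelerated dual averaging is from [17].

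Section II gives the model, Section III the lower bound, and Section IV the algorithms. Section V concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Overview

A parameter server (PS) and $N$ devices minimize $F(w)=\frac1D\sum_{d=1}^Df_d(w)$ over $w\in\mathbb R^s$. The minimizer is $w^*$ and $F^*=F(w^*)$.

**Assumption 1.** Every device holds the samples $f_1,\dots,f_D$ and uses the full batch.

**Assumption 2.** Each $f_d$ is $l$-smooth, i.e., has an $l$-Lipschitz gradient. It need not be convex.

**Assumption 3.** $F$ is $\mu$-strongly convex, and $F(0)-F^*\le\Delta$.

Assumption 1 is a special case of the setting of [1], in which the transmitted gradient has no sampling noise. The parameters $l,\mu,\Delta$ are known, and $\kappa=l/\mu$. We write $c,C$ for positive absolute constants, which we do not optimize.

### B. Norm Estimation and Local Gradient Computation

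Round $t$ has four steps.

1. The PS broadcasts a model $w_t$.
2. At most $L_e$ *pilot* samples in total, chosen adaptively, are evaluated at $w_t$.
3. The PS commits to a forecast $a_t\ge0$.
4. The scheduled devices compute $g_t=\nabla F(w_t)$.

Given a tolerance $\delta\in(0,1]$, round $t$ is a **miss** if

$$\|g_t\|^2\notin[a_t,(1+\delta)a_t].$$

### C. Gradient Aggregation Over-the-Air

As in [1], a set $\mathcal B_t$ of devices inverts its known channel gains $h_{n,t}$. The PS receives $y_t=\sigma_t|\mathcal B_t|g_t+z_t$, where $z_t\sim\mathcal N(0,\sigma_0^2I)$. Device $n$ spends transmit energy $\sigma_t^2\|g_t\|^2/h_{n,t}^2$ and reports $\|g_t\|$ afterwards.

For an SNR threshold $\gamma_0$, set $\sigma_t^2=\gamma_0s\sigma_0^2/(|\mathcal B_t|^2a_t)$. A round is then a miss exactly when the SNR falls below $\gamma_0$, or the energy exceeds $1+\delta$ times what that threshold requires.

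### D. Problem Formulation

A protocol chooses models, pilots, forecasts and a final output $\hat w$ by arbitrary randomized causal rules. We grant it ideal feedback: after round $t$ it knows every $f_d(w_t)$ and $\nabla f_d(w_t)$. A lower bound under this feedback applies to every channel and scheduling rule.

Let $\Lambda=\ln(1/\epsilon)\ge1$. A run *succeeds* if it has at most $m$ misses and $F(\hat w)-F^*\le\epsilon\Delta$. Let $T^*$ be the least number of rounds with which some protocol succeeds with probability at least $3/4$ on every instance.

## III. Convergence Lower Bound

### A. Main Result

**Theorem 1.** *Let $\kappa,\Lambda\ge C$, $D\ge10(1+L_e)$ and $s\ge C(\kappa/\delta)^3\Lambda$. Then $T^*\ge c\sqrt\kappa\Lambda$ for every $m$. If $m\le c\sqrt\kappa\Lambda$, then also*

$$T^*\ge\frac{c\,\kappa\Lambda^2}{\delta\sqrt{1+L_e}\,(m+\Lambda)}.\tag{1}$$

*Proof.* See Appendix C. ∎

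To restate this in terms of energy, suppose that $\sigma_t$ is fixed before step 4. Let $E_t$ be the transmit energy of a scheduled device, and let $\tilde E_t$ be its estimate before step 4.

**Corollary 1.** *Let $\kappa,\Lambda,D$ be as in Theorem 1, and let $s$ be sufficiently large. Suppose that on every instance, with probability at least $3/4$, a $T$-round protocol reaches accuracy $\epsilon\Delta$ and satisfies the condition in (i), or likewise in (ii).*

*(i) If $\max_{t\ge2}|\tilde E_t/E_t-1|\le\bar\delta\le1/3$, then $T\bar\delta\ge c\kappa\Lambda/\sqrt{1+L_e}$.*

*(ii) If $\sum_{t\ge2}|\tilde E_t/E_t-1|\le\Sigma$, then $T\Sigma\ge c\kappa\Lambda^2/\sqrt{1+L_e}$.*

*Proof.* A relative error of at most $\delta/3$ confines $\|g_t\|^2$ to a known interval of ratio at most $1+\delta$. For (i), use $\delta=3\bar\delta$ and $m=1$. For (ii), use $\delta=\min\{1,\Sigma/\Lambda\}$ and $m=1+3\Sigma/\delta$, so that $\delta(m+\Lambda)\le5\Sigma$. If this $m$ is outside the range of (1), then $\Sigma=\Omega(\sqrt\kappa\Lambda)$, and $T\ge c\sqrt\kappa\Lambda$ suffices. ∎

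If the SNR threshold is always met and $h_{n,t}\le h_{\max}$, then $E_t\ge E_0:=\gamma_0s\sigma_0^2/(Nh_{\max})^2$. Hence a guarantee $\delta_0\le E_0/3$ in [1, Theorem 2] forces $T\delta_0\ge cE_0\kappa\Lambda/\sqrt{1+L_e}$.

### B. The Hard Instance

The loss consists of hidden pieces that must be found one at a time. A protocol can approach a piece slowly, or it can step deep into it and risk a miss. A steep wall hides the pieces at distant points, where a large known gradient would otherwise make forecasting easy.

By rescaling, take $\mu=1/800$ and $\Delta=3$. Fix integers $K\ge300$ and $M\ge1$. There are $J=K(M+1)$ pieces, and piece $i=(k-1)K+j$ is the $j$-th piece of block $k$. For a large constant $C_1$ and a small constant $c_1$, put

$$B=10\sqrt{1+L_e},\quad \zeta=\max\{\delta,1/B\},\quad\omega=\frac{C_1\zeta BK}{\kappa},\quad\tau=\frac{c_1\delta\omega}{\sqrt K},\quad\rho=\frac1{4000}.$$

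We require

$$\omega\le 1/(50K).\tag{2}$$

*1) Wall.* Draw a uniformly random orthonormal family $v_1,\dots,v_J$. Let

$$\xi_i(x)=\sqrt K\,v_i^{\mathsf T}x,\qquad\|x\|_*=\max\{\|x\|,\max_i|\xi_i(x)|\}.$$

With $\mathbf u(x)=(\sqrt{4+\|x\|^2},\pm\xi_1(x),\dots,\pm\xi_J(x))$ and $p$ ranging over probability vectors, define

$$\nu(x)=\max_p\{p^{\mathsf T}\mathbf u(x)-\tfrac12\|p\|^2\},\qquad\psi_0=20(\nu-7).$$

*2) Pieces.* Let $U$ have the symmetric triangular density on $[1,3]$, and let $U'$ be independent and uniform on $[0,1]$. Set

$$\phi_0(r,\xi)=\mathbb E(r-\omega U'-U\xi)_+,\qquad\phi_1(r,\xi)=\mathbb E(r-2\omega U'-3U\xi)_+.$$

Independently for each piece, draw a fair bit $\chi_i$ and a level $b_i$ uniform on $[3-\frac jK,\,3-\frac jK+\frac1{2K}]$. Starting from $\psi_{k,0}=\psi_0$, define

$$r_i=b_i-\psi_{k,j-1},\qquad\psi_{k,j}=\psi_{k,j-1}+\big[(1-\zeta\chi_i)\phi_0+\zeta\chi_i\phi_1\big](r_i,\xi_i).\tag{3}$$

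We call $r_i$ the *depth* in piece $i$.

*3) Nesting.* Let $o_k=\frac4{\sqrt K}\sum_{i\in\text{block }k}v_i$, and let $U''$ be uniform on $[-\frac14,\frac14]$. Set $H_{M+2}=\psi_0$ and, for $k\le M+1$,

$$\tilde H_k(x)=1+\rho^2H_{k+1}\Big(\frac{x-o_k}\rho\Big)+\frac\mu2\big(\|x-o_k\|^2-\|x\|^2\big),$$

$$H_k=\mathbb E\max\{\psi_{k,K},\tilde H_k+U''\}.$$

The loss is $F(w)=\frac\mu2\|w\|^2+H_1(w)$. The local coordinates of $w$ are $x_1=w$ and $x_{k+1}=(x_k-o_k)/\rho$.

*4) Samples.* Fix a smooth function $\operatorname{cl}$ that is the identity on $[-\omega/2,\omega/2]$, with $|\operatorname{cl}|\le\omega$, $|\operatorname{cl}'|\le1$ and $|\operatorname{cl}''|\le C/\omega$. Let

$$\Gamma_i(w)=\rho^{2k-2}(\phi_1-\phi_0)\big(r_i(x_k),\operatorname{cl}(\xi_i(x_k))\big).$$

Put $D_0=\lfloor D/2\rfloor$ and $D_1=\lceil D/B\rceil$. Given the bits, draw independent uniform subsets $\mathcal S_i\subset\{1,\dots,D\}$ of sizes $D_0+\chi_iD_1$. Define

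$$\lambda_{d,i}=\zeta\,\frac{D\,\mathbb 1\{d\in\mathcal S_i\}-D_0}{D_1},\qquad f_d=F+\sum_{i=1}^J(\lambda_{d,i}-\zeta\chi_i)\Gamma_i.\tag{4}$$

The average of $\lambda_{d,i}$ over $d$ is $\zeta\chi_i$, so the $f_d$ average to $F$.

**Lemma 1.** *Every realization satisfies Assumptions 2 and 3, and $w^*=\sum_{k=1}^{M+1}\rho^{k-1}o_k$.*

*Proof.* See Appendix A. ∎

Now suppose that all data of the pieces before $i=(k-1)K+j$ are *revealed*. Let $w_\perp$ be the component of $w$ orthogonal to $v_1,\dots,v_{i-1}$.

- The point $w$ is *generic* if $|\xi_{i'}(w)|\le\tau\|w_\perp\|$ for all $i'\ge i$.
- It is a *contact* if $r_i(x_k)\ge-135\tau$.
- The *truncated wall* is obtained by deleting the entries $\pm\xi_{i'}$, $i'\ge i$, from $\mathbf u$.

Let $\bar f_d$ be obtained from $f_d$ by truncating the wall, replacing $H_k$ by $\psi_{k,j-1}$, and dropping the terms $i'\ge i$ of the sum in (4). It depends only on revealed data.

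**Lemma 2.** *Let $w$ be generic. The wall equals its truncation near $x_1,\dots,x_k$, and the following hold.*

*(a) If $w$ is not a contact, then $f_d=\bar f_d$ near $w$.*

*(b) If $w$ is a contact, then near $w$*

$$f_d=\bar f_d+\rho^{2k-2}\phi_0(r_i(x_k),\xi_i(x_k))+\lambda_{d,i}\Gamma_i.\tag{5}$$

*(c) If $r_i(x_k)\ge r_0:=24\omega\delta/\zeta$, then the values $g^{(0)},g^{(1)}$ of $\nabla F(w)$ given by (5) for $\chi_i=0,1$ satisfy $\|g^{(1)}\|^2>(1+\delta)\|g^{(0)}\|^2$.*

*Proof.* See Appendix B. ∎

## IV. Training Algorithms with Predictable Energy

### A. Estimating the Gradient Norm

Both algorithms form a vector $\tilde g_t$ and announce $a_t=\|\tilde g_t\|^2/\sqrt{1+\delta}$. For $\delta\le1$,

$$[1-\delta/8,\,1+\delta/8]\subset[(1+\delta)^{-1/4},(1+\delta)^{1/4}].$$

Hence there is no miss if

$$\|\tilde g_t-g_t\|\le\tfrac\delta8\max\{\|\tilde g_t\|,\|g_t\|\}.\tag{6}$$

EST-P takes $\tilde g_t=g_{t-1}$. Differenced EST-C draws $L_e$ independent uniform indices $d_p$ and takes

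$$\tilde g_t=g_{t-1}+\frac1{L_e}\sum_{p=1}^{L_e}\big(\nabla f_{d_p}(w_t)-\nabla f_{d_p}(w_{t-1})\big).\tag{7}$$

### B. Training Without Pilots

Let $\bar c_t$ be the mean cosine of the angle between $y_t$ and $g_t$ over the channel noise. The PS can compute it from the reported norm. Put $\hat g_t=\|g_t\|\,y_t/(\bar c_t\|y_t\|)$.

**Algorithm 1.** Given a phase length $n$, set $\eta=\delta/(10l)$, $\alpha^2=1-(1-\eta\mu)^n$ and $x_0=x_{-1}=0$. In phase $k=0,1,\dots$:

1. Move to $x_k+\frac{1-\alpha}{1+\alpha}(x_k-x_{k-1})$ and spend one round there to learn the gradient norm. Stop if it is zero.
2. From that point, run $n$ rounds of $w_{t+1}=w_t-\eta\hat g_t$ with EST-P. Call the result $x_{k+1}$.

**Theorem 2.** *Let $\gamma_0\ge10$ and $1\le m\le\sqrt\kappa\Lambda$. For any nonempty scheduled sets, Algorithm 1 with suitable $n$ succeeds with probability at least $3/4$ within*

$$\frac{C\kappa\Lambda^2}{\delta(m+\Lambda)}$$

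*rounds. It uses only the noisy aggregates and the reported norms.*

*Proof.* See Appendix D. ∎

For $m\ge C\sqrt\kappa\Lambda$, Nesterov's method may miss in every round. Thus, for $L_e=0$, $T^*$ drops from order $\sqrt\kappa\Lambda/\delta$ to order $\sqrt\kappa\Lambda$ as $m$ grows by a constant factor.

### C. Training With Pilots

Let $P=\lfloor m/(9\Lambda)\rfloor$, $\alpha=8/P$, $n=\lceil\alpha\sqrt{8\kappa}\rceil$ and $\mathcal L=\ln(2\kappa/\delta)$. An epoch starts from a point $x$ with $F(x)-F^*\le\Delta'$. For a small constant $c_2$, it uses

$$\bar g=\sqrt{\mu\Delta'/\alpha},\qquad R=\alpha^2\bar g/\mu,\qquad h=c_2\,\delta\bar g\sqrt{L_e/\mathcal L}\,/\,l.$$

**Procedure Ball$(y)$.** Set $p_0=u_0=y$. For $j=1,\dots,n$, with $\beta_j=2/(j+1)$, let

$$q_j=(1-\beta_j)p_{j-1}+\beta_ju_{j-1},$$

$$u_j=\arg\min_{\|u-y\|\le R}\Big\{\sum_{i\le j}\frac i{2l}\nabla F(q_i)^{\mathsf T}u+\frac12\|u-y\|^2\Big\},\qquad p_j=(1-\beta_j)p_{j-1}+\beta_ju_j.$$

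Travel from $q_j$ to $q_{j+1}$ along the segment in steps of length at most $h$, using one round and the estimate (7) per step. If a visited point has $\|g_t\|\le\bar g/8$, return $(w_t,g_t)$ at once. Otherwise return $p_n$ and the average of the $\nabla F(q_j)$ with weights proportional to $j$.

**Algorithm 2.** Start from $x=0$ and $\Delta'=\Delta$. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times:

1. Set $z=x$.
2. Do the following $P$ times. Call $(x^+,v)=\mathrm{Ball}((1-\alpha)x+\alpha z)$ and let $\vartheta=\min\{1,\bar g/\|v\|\}$. Record $(x,\vartheta)$. Update $x\leftarrow(1-\vartheta)x+\vartheta x^+$ and $z\leftarrow z-\alpha\vartheta v/\mu$.
3. Replace $x$ by the $\vartheta$-weighted average of the points recorded in this epoch, and halve $\Delta'$.

**Theorem 3.** *Let $L_e\ge1$ and $72\Lambda\le m\le\sqrt\kappa\Lambda$. With noiseless aggregation, Algorithm 2 succeeds with probability at least $3/4$ within*

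$$C\Big(\sqrt\kappa\Lambda+\frac{\kappa\Lambda^2\ln^{3/2}(2\kappa/\delta)}{\delta\sqrt{L_e}\,m}\Big)$$

*rounds.*

*Proof.* See Appendix E. ∎

## V. Conclusions

We have shown that the convergence rate and the energy estimation error in [1] cannot be improved independently in the worst case. Within the ranges of Theorems 1–3, the trade-off is determined up to a constant without pilots and up to logarithms with them.

The bound concerns designs that forecast the energy before computing. It is not a lower bound on total energy, and a design that computes first and then chooses its power avoids it. Open directions include tolerances $\delta\gg1$, the logarithmic gap, and matching algorithms for heterogeneous data or for pilots with noisy aggregation.

## Appendix A: Proof of Lemma 1

*Basic properties.* The maximizer in $\nu$ is the projection of $\mathbf u$ onto the simplex. It is 1-Lipschitz in $\mathbf u$ and vanishes on entries below $\max\mathbf u-1$. Hence $\nu$ is convex, even, $\sqrt K$-Lipschitz and $4K$-smooth, and

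$$\|x\|_*-\tfrac12\le\nu(x)\le\|x\|_*+2.$$

By (3), for some random $W\in[0,2\omega]$ and $V\in[1,9]$,

$$\psi_{k,j}=\mathbb E\max\{\psi_{k,j-1},\,b_i-W-V\xi_i\},\qquad b_i\in[2,3].\tag{8}$$

So $\psi_{k,j}$ is convex, $20\sqrt K$-Lipschitz and nondecreasing in $j$. Within a block,

$$r_i-r_{i+1}\ge b_i-b_{i+1}\ge1/(2K).\tag{9}$$

*Nesting.* By downward induction, $H_k$ is convex and $20\sqrt K$-Lipschitz, with $|H_k(x)|\le20(\|x\|_*+8)$. Indeed, since $\|o_k\|_*=4$, the claim for $k+1$ makes $\tilde H_k$ convex and $20\sqrt K$-Lipschitz, and gives

$$|\tilde H_k(x)-1|\le(20\rho+4\mu)(\|x\|_*+5)=(\|x\|_*+5)/100.$$

The bound for $k$ follows from $\psi_0\le H_k\le\max\{\psi_0,\,3+9\|x\|_*,\,\tilde H_k+\frac14\}$. These estimates yield three facts.

- **(G1)** If $\|x\|_*\ge15$, then $\psi_0\ge\max\{150,\,3+9\|x\|_*\}$, so $H_k=\psi_{k,j}=\psi_0$ for all $j$.
- **(G2)** If $\psi_{k,K}(x)\ge3/2$, then $H_k(x)=\psi_{k,K}(x)$.
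- **(G3)** If $\|x-o_k\|_*\le1$, then $\psi_0\le0$, and $\xi_i\ge3$ throughout block $k$. So $\psi_{k,j}\le0$ for all $j$, and $H_k=\tilde H_k$.

If $\|x_k\|_*\le15$, then $\|x_{k'}-o_{k'}\|_*<1$ for all $k'<k$. In that case (G3) gives, near $w$,

$$F=\text{const}+\rho^{2k-2}\big(\tfrac\mu2\|x_k\|^2+H_k(x_k)\big).\tag{10}$$

This remains true if $H_k$ is replaced by some $\psi_{k,j}$, which obeys the same growth bound. Taking $k=M+2$ shows that $x_{M+2}=0$ is a local, hence global, minimum. This gives $w^*$. Also $F(0)\le3$ and $F^*\ge\tilde H_1(w^*)>0$.

*Smoothness of $F$.* Let $\theta_j$ and $\pi_j$ be the distribution function and density of $W+V\xi_i$ at $r_i$, taking the larger value at a jump of the density. Differentiating (3) along a unit direction, with upper second derivatives, gives

$$\psi_{k,j}''\le(1-\theta_j)\psi_{k,j-1}''+CK\pi_j.\tag{11}$$

Always $\pi_j\le1/\omega$. We claim that $\pi_j\le9\sqrt{\theta_j}/|r_i|$ when $|r_i|\ge4\omega$.

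To see this, write either mixture component of $W+V\xi_i$ as $W+Ua$, with $a\in\{\xi_i,3\xi_i\}$. If its density $\pi$ at $r_i$ is positive, then $|a|\ge|r_i|/6$. That density is $a^{-2}$-Lipschitz, so the distribution function at $r_i$ is at least $\pi^2a^2/2$. This proves the claim for each component. Concavity of the square root extends it to the mixture.

By (9), at most one piece in the block has $|r_i|<1/(4K)$, and the others satisfy $\sum r_i^{-2}\le40K^2$. Also $\sum_j\theta_j\prod_{j'>j}(1-\theta_{j'})\le1$. Unrolling (11) and applying Cauchy–Schwarz and (2),

$$\psi_{k,j}''\le80K+CK\big(1/\omega+9\sqrt{40}\,K\big)\le C'K/\omega.$$

On $\|x-o_k\|_*>15\rho$, the function $\tilde H_k$ is $80K$-smooth by (G1). There, $H_k''\le\max\{\psi_{k,K}'',80K\}+2(40\sqrt K)^2$. On $\|x-o_k\|_*<1$, the curvature of $H_k$ is that of $H_{k+1}$. By induction, $F$ is $CK/\omega$-smooth, uniformly in $M$.

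*Smoothness of the samples.* If $r_i<-11\omega$, then $\Gamma_i$ vanishes locally. If $r_i>11\omega$, then locally $\Gamma_i=-\rho^{2k-2}(\omega/2+4\operatorname{cl}(\xi_i(x_k)))$, whose Hessian is $O(K/\omega)\,v_iv_i^{\mathsf T}$. These Hessians act in orthogonal directions.

At any $w$, at most one piece has $|r_i|\le11\omega$. Within a block, this follows from (2) and (9). Across blocks, such a piece forces $\|x_k\|_*\le8$, so all earlier blocks have depths at least 2 by (G3). That single $\Gamma_i$ has curvature $O(K/\omega)$ by the chain rule.

Since $|\lambda_{d,i}-\zeta\chi_i|\le2\zeta B$ and $\zeta B\ge1$, each $f_d$ has smoothness at most $C\zeta BK/\omega=C\kappa/C_1$. This is at most $\mu\kappa=l$ for large $C_1$. ∎

## Appendix B: Proof of Lemma 2

The vectors $o_1,\dots,o_{k-1}$ lie in the revealed span. So for $k'\le k$ and $i'\ge i$,

$$|\xi_{i'}(x_{k'})|\le\tau\|x_{k'}\|<\sqrt{4+\|x_{k'}\|^2}-1.$$

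This proves the claim about the wall.

Write $x=x_k$. We cannot have $\|x-o_k\|_*\le1$, since that would give $\xi_i(x)\ge3$ and $\|x\|\le5$. Thus $\|x_{k'}\|_*>15$ for all $k'>k$, and the $\Gamma_{i'}$ of later blocks vanish near $w$ by (G1).

If $\|x\|_*>15$, there is no contact, and (a) follows from (G1). Otherwise, $9|\xi_{i'}(x)|\le135\tau\le\omega$ for all $i'\ge i$. Hence an unrevealed piece of block $k$ with depth below $-135\tau$ contributes locally to neither (3) nor (4).

*(a)* By (9), all unrevealed pieces of block $k$ have such depths. So $\psi_{k,K}=\psi_{k,j-1}>2$ near $x$, and (G2) applies.

*(b)* At a contact, $\psi_0(x)\le4$, so $\|x\|_*<8$. By (8), $\psi_{k,j}(x)\ge b_i-3\omega>3/2$. The later pieces of the block therefore have depth at most $3\omega-1/(2K)<-135\tau$. Thus $H_k=\psi_{k,j}$ near $x$. Since $\operatorname{cl}(\xi_i)=\xi_i$ there, (10) and (4) give (5).

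*(c)* Let $r=r_i(x)$, $u=\nabla\psi_{k,j-1}(x)$, $\theta=\min\{1,r/\omega\}$ and $\theta'=\min\{1,r/(2\omega)\}$. Then

$$\nabla\phi_0(r,0)=(\theta,-2\theta),\qquad\nabla\phi_1(r,0)=(\theta',-6\theta').$$

The vector $u$ is a combination of revealed directions plus a multiple of $x$, with coefficient in $[0,10]$. So if $\xi_i(x)=0$, then (10) gives $\|g^{(\chi)}\|^2=\rho^{2k-2}Q(\zeta\chi)$, where

$$Q(t)=\big\|\mu x+(1-\theta+t(\theta-\theta'))u\big\|^2+4K\big(\theta+t(3\theta'-\theta)\big)^2.$$

We first bound $Q$, and then treat $\xi_i(x)\ne0$. Put $X=\|\mu x+(1-\theta)u\|^2$, so that $Q(0)=X+4K\theta^2$. Note that $\|\mu x\|\le1/100$.

If $r\ge2\omega$, then $Q'(0)=16K\ge3Q(0)$.

Now let $r<2\omega$. Then $\psi_{k,j-1}(x)\ge1$, while $\psi_{k,j-1}(o_k)\le0$ and $\|x-o_k\|\le12$. Convexity gives $\|u\|\ge1/12\ge8\|\mu x\|$. Since $\theta'\ge\theta/2$,

$$Q'(0)\ge2(\theta-\theta')\,u^{\mathsf T}(\mu x+(1-\theta)u)+4K\theta^2.$$

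- If $\theta\le1/2$, the first term is at least $\frac38\theta\|u\|^2\ge\theta X/4$.
- If $\theta>1/2$, it is at least $(1-\theta)^2\|u\|^2-\sqrt K/5\ge X/2-2K\theta^2$.

In both cases, $Q'(0)\ge\frac\theta4Q(0)\ge\frac r{8\omega}Q(0)$.

Since $Q$ is convex, $\zeta\ge\delta$ and $r\ge r_0$, in all cases

$$Q(\zeta)\ge Q(0)+\zeta Q'(0)\ge(1+3\delta)Q(0).$$

Also $Q(0)\ge32^{-2}$, because $\sqrt X\ge\frac38\|u\|$ if $\theta\le1/2$, and $4K\theta^2\ge K$ otherwise.

In general, $|\xi_i(x)|\le8\tau$. The gradients of $\phi_0$ and $\phi_1$ are $C/\omega$-Lipschitz, so this changes the rescaled gradient by $O(\sqrt K\tau/\omega)$. It also adds a cross term $O(\tau)$ to the squared norm. Hence

$$\|g^{(\chi)}\|^2=\rho^{2k-2}Q(\zeta\chi)\big(1+O(c_1\delta)\big).$$

For small $c_1$, the relative error is at most $\delta/10$, which proves (c). ∎

## Appendix C: Proof of Theorem 1

Take $M=\lfloor\Lambda/25\rfloor$, so that $\epsilon\le\rho^{3M}$, and any $K\ge300$ satisfying (2). Consider a $T$-round protocol that succeeds with probability at least $3/4$ on the random instance. We may assume $T\le\kappa\Lambda/\delta$, since otherwise both claimed bounds hold. By averaging, we may also fix the protocol's randomness.

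*An auxiliary process.* In stage $i$, the pieces before $i$ are revealed. Using the truncated wall, answer non-contacts with $\bar f_d$. Answer the first contact with (5). After that round, reveal piece $i$ and start the next stage. Stop after $KM$ stages or $T$ rounds. We exclude three events, each of probability at most $1/8$.

*1) A query is not generic.* Given the history, the unrevealed directions form a uniform orthonormal family in the complement of the revealed ones. The spherical cap bound shows that this event has probability at most

$$2JT\exp\big(-(s-J)\tau^2/(2K)\big).$$

This is at most $1/8$, because $K/\tau^2\le C\kappa^2/\delta^2$ and $J\le\sqrt\kappa\Lambda$. Outside this event, the auxiliary and true processes agree by Lemma 2.

*2) The output is accurate although fewer than $KM$ stages are complete.* Given such a history, the unrevealed component of $w^*$ is uniform on a sphere of radius at least $4\rho^M$, in dimension at least $s-J$. With probability at least $7/8$, its distance from any fixed point is at least half that radius. Then

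$$F(\hat w)-F^*\ge2\mu\rho^{2M}>3\epsilon=\epsilon\Delta.$$

*3) Too many stages are lucky.* Let $n_0=1/(32Kr_0)$. Call a stage *shallow* if it ends within $n_0$ rounds at depth less than $r_0$.

Condition on the history at the start of stage $i$. The queries that would be made in the absence of contact form a fixed sequence. A shallow stage requires $b_i$ to lie in one of at most $n_0$ fixed intervals, each of length $r_0+135\tau\le2r_0$. Since $b_i$ has density $2K$, this has probability at most $1/8$.

At the contact, guess $\chi_i=0$ if the forecast interval contains $\|g^{(0)}\|^2$, and guess $\chi_i=1$ otherwise. By (5), given $v_i$ and $b_i$, this guess depends on $\chi_i$ only through at most $L_e$ membership queries to $\mathcal S_i$.

Since $D\ge10(1+L_e)$, each new query has conditional success probability in $[1/4,3/4]$ when $\chi_i=0$. That probability changes by at most $D_1/(D-L_e)\le3/B$ when $\chi_i=1$. By the chain rule, the Kullback–Leibler divergence is at most $48L_e/B^2<1/2$. By Pinsker's inequality, the guess is right with probability at most $3/4$.

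Call a completed stage *lucky* if it is shallow or its guess is right. Each stage is lucky with conditional probability at most $7/8$. By the Azuma–Hoeffding inequality, at least $\frac{15}{16}KM$ stages are lucky with probability at most $e^{-KM/128}\le1/8$.

*Counting.* Some successful run avoids all three events. It completes $KM$ stages, so

$$T\ge KM.\tag{12}$$

At least $KM/16$ of its stages are not lucky, and at most $T/n_0$ stages last more than $n_0$ rounds. Each remaining unlucky stage ends at depth at least $r_0$ with a wrong guess. By Lemma 2(c), the forecast interval contains at most one of the two candidate values, so a wrong guess is a miss. With $S=\delta\sqrt{1+L_e}$, we obtain

$$m+\frac{CSK^2}{\kappa}\,T\ge\frac{KM}{16}.\tag{13}$$

*Choice of $K$.* Condition (2) holds whenever $\max\{1,S\}K^2\le c_3\kappa$, for a constant $c_3$.

If misses are ignored, pilots are redundant, because step 4 reveals their results. We may therefore apply (12) with $L_e=0$, $\delta=1$ and $K=\lfloor\sqrt{c_3\kappa}\rfloor$. This gives $T\ge c\sqrt\kappa\Lambda$.

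For (1), take $K=\max\{300,\lceil32m/M\rceil\}$, which is of order $(m+\Lambda)/\Lambda$. The restriction on $m$ ensures $K^2\le c_3\kappa$.

- If $SK^2\le c_3\kappa$, then (13) gives $T\ge c\kappa M/(SK)$, which is (1).
- Otherwise, $\kappa M/(SK)\le KM/c_3=O(\sqrt\kappa\Lambda)$, and (1) follows from the first bound. ∎

## Appendix D: Proof of Theorem 2

Consider a round that is not a miss. The normalized noise $z'=z_t/(\sigma_t|\mathcal B_t|)$ has $\mathbb E\|z'\|^2\le\|g_t\|^2/\gamma_0$. The unit vectors along $g_t$ and $g_t+z'$ differ by at most $2\|z'\|/\|g_t\|$. Thus $\bar c_t\ge1-2/\gamma_0\ge4/5$. By rotational symmetry,

$$\mathbb E\hat g_t=g_t,\qquad\|\hat g_t\|\le\tfrac54\|g_t\|.$$

Within a phase, it follows that $\|g_{t+1}-g_t\|\le\frac\delta8\|g_t\|$. By (6) and induction, only the first round of a phase can be a miss.

Smoothness gives $\mathbb EF(w_{t+1})\le F(w_t)-0.9\eta\|g_t\|^2$. Expanding the square and using strong convexity, for every fixed $u$,

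$$\mathbb E\|w_{t+1}-u\|^2\le(1-\eta\mu)\|w_t-u\|^2-2\eta\big(\mathbb EF(w_{t+1})-F(u)\big).$$

The expected loss is nonincreasing within a phase. Unrolling from the starting point $y$ of phase $k$ therefore gives

$$\mathbb E\Big[F(x_{k+1})+\frac\mu{2\alpha^2}\|x_{k+1}-u\|^2\Big]\le F(u)+\frac{\mu(1-\alpha^2)}{2\alpha^2}\|y-u\|^2.\tag{14}$$

Translate so that $w^*=0$. Define $p_k=x_{k-1}+(x_k-x_{k-1})/\alpha$ and $\Phi_k=F(x_k)-F^*+\frac\mu2\|p_k\|^2$. For $u=(1-\alpha)x_k$,

$$x_{k+1}-u=\alpha p_{k+1},\qquad y-u=\alpha\,\frac{\alpha x_k+p_k}{1+\alpha}.$$

The last term of (14) is thus at most $\frac\mu2(1-\alpha)(\alpha\|x_k\|^2+\|p_k\|^2)$. Strong convexity gives

$$F(u)-F^*\le(1-\alpha)(F(x_k)-F^*)-\tfrac\mu2\alpha(1-\alpha)\|x_k\|^2.$$

Hence $\mathbb E\Phi_{k+1}\le(1-\alpha)\mathbb E\Phi_k$, and $\Phi_0\le2\Delta$.

Let $\Lambda'=\Lambda+\ln8$.

- If $m\ge2\Lambda'$, run $m$ phases with $n=\lceil2(\Lambda'/m)^2/(\eta\mu)\rceil$. Then $\alpha\ge\Lambda'/m$, and at most $2m+20\kappa\Lambda'^2/(\delta m)$ rounds are used.
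- If $m<2\Lambda'$, run one phase with $n=\lceil\Lambda'/(\eta\mu)\rceil$. Since $\|g_t\|^2\ge2\mu(F(w_t)-F^*)$, the expected gap contracts by a factor $1-\eta\mu$ per step.

In both cases, the expected final gap is at most $\epsilon\Delta/4$. Markov's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 3

*The procedure.* Note that $R\bar g=\alpha\Delta'$. We claim that the output of $\mathrm{Ball}(y)$ satisfies

$$F(u)\ge F(x^+)+v^{\mathsf T}(u-y)+R\|v\|-\alpha\Delta'/4\qquad\text{for all }u.\tag{15}$$

All visited points lie in the ball. For an early return, (15) follows from convexity and $2R\|v\|\le\alpha\Delta'/4$.

Otherwise, let $Y_j$ be the tangent affine function of $F$ at $q_j$, let $A_j=j(j+1)/(4l)$, and let

$$Z_j=\min_{\|u-y\|\le R}\Big\{\sum_{i\le j}\frac i{2l}Y_i(u)+\frac12\|u-y\|^2\Big\}.$$

Then $Z_j\ge A_jF(p_j)$ by induction, since $\beta_j^{-2}\ge lA_j$ and

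$$Z_j\ge A_{j-1}F(p_{j-1})+\frac j{2l}Y_j(u_j)+\frac12\|u_j-u_{j-1}\|^2\ge A_jY_j(p_j)+\frac{\|p_j-q_j\|^2}{2\beta_j^2}.$$

The weighted average $\bar Y$ of the $Y_j$ lies below $F$ and has gradient $v$. It follows that $F(p_n)\le\bar Y(y)-R\|v\|+R^2/(2A_n)$. The choice of $n$ gives $R^2/(2A_n)\le\alpha\Delta'/4$, proving (15).

*Accuracy.* Let $\Phi=F(x)-F^*+\frac\mu2\|z-w^*\|^2$. Apply (15) at $u=x$ and $u=w^*$, with weights $1-\alpha$ and $\alpha$. By convexity, one update gives

$$\Phi_{\rm new}\le\Phi-\alpha\vartheta\big(F(x)-F^*-\tfrac{\Delta'}4\big)-\vartheta R\|v\|+\frac{\alpha^2\vartheta^2\|v\|^2}{2\mu}.$$

Since $\vartheta\|v\|\le\bar g$, with equality when $\vartheta<1$, the last two terms sum to at most $-(1-\vartheta)\alpha\Delta'/4$. Therefore

$$\Phi_{\rm new}\le\Phi-\alpha\vartheta\big(F(x)-F^*-\tfrac{\Delta'}2\big)-\tfrac{\alpha\Delta'}4.$$

Initially $\Phi\le2\Delta'$. Summing over $P=8/\alpha$ calls gives $\sum\vartheta\,(F(x)-F^*-\Delta'/2)\le0$. By convexity, the epoch ends with gap at most $\Delta'/2$.

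*Rounds.* We have $\|q_{j+1}-q_j\|\le2R(\beta_j+\beta_{j+1})\le8R/(j+1)$. One call therefore uses at most

$$n+\frac{8R\ln n}h=n+\frac{8\kappa\alpha^2\sqrt{\mathcal L}\,\ln n}{c_2\delta\sqrt{L_e}}\tag{16}$$

rounds. There are at most $3\Lambda P\le m/3$ calls. Since $Pn=O(\sqrt\kappa)$ and $\ln n=O(\mathcal L)$, the stated round bound follows.

*Misses.* We use Pinelis' inequality [18]: the average of $L$ independent centered vectors of norm at most $a$ has norm at least $t$ with probability at most $2e^{-Lt^2/(2a^2)}$.

Apply it to (7) with $a=2lh$. In every round of a call except the first,

$$\Pr\big(\|\tilde g_t-g_t\|>\delta\bar g/64\big)\le2\exp(-c\mathcal L/c_2^2).$$

The quantity (16) is at most $Ce^{3\mathcal L}/c_2$. So for small $c_2$, the expected number of these failures is at most $1/4$ per call.

By (6), any other miss is either the first round of a call or a round with $\|g_t\|\le\bar g/8$, which ends the call. By Markov's inequality, with probability at least $3/4$ the number of misses is at most three times the number of calls, hence at most $m$. ∎
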